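# Disjoint Bilinear Optimization: Nearly Sharp Degree Bounds for Polynomial Decision Rules over Arbitrary Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For disjoint bilinear optimization, linear decision rules and the first level of the reformulation-linearization technique give the same bound. We determine, up to logarithmic factors, the worst-case degree that polynomial decision rules need to close the remaining gap. Let both feasible sets be compact and convex, and let $n\ge1$ be the rank of the bilinear form. For $\varepsilon\in(0,1]$, we prove that degree $O(n\varepsilon^{-1/2}\log^4(2n/\varepsilon))$ reduces the gap to $\varepsilon$ times the range of the objective. The constant is absolute, so the numbers of variables and constraints and the shapes of the sets play no role. The bound holds even if feasibility must be certified by sums of squares multiplied by one linear inequality at a time. For polytopes, the rule is therefore computed by a semidefinite program. Conversely, for $n\ge5$ and small $\varepsilon$, some polytopes require degree $\Omega(n\varepsilon^{-1/2})$, however feasibility is certified.

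*Key words:* bilinear optimization, polynomial decision rules, reformulation-linearization technique, sums of squares, convergence rates.

## 1. Introduction

A disjoint bilinear optimization problem has the form

$$\mathrm{opt}=\min_{x\in\mathcal X,\ y\in\mathcal Y}\ x^\top Qy, \tag{BO}$$

where $\mathcal X\subseteq\mathbb R^{n_x}$ and $\mathcal Y\subseteq\mathbb R^{n_y}$ are nonempty, compact and convex. If $\mathcal Y$ is a polytope, dualizing over $y$ gives a two-stage robust problem with uncertainty set $\mathcal X$. Zhen et al. (2022), extending Ardestani-Jaafari and Delage (2021), show that the linear decision rules of Ben-Tal et al. (2004) for this problem are dual to a reformulation-linearization technique (RLT) for (BO). For polytopes, this is the RLT of Sherali and Alameddine (1992). They close by proposing to study the relaxations that come from richer decision rules.

Richer rules are needed. Linear rules are exact for all right-hand sides only if one of the two sets is a simplex (Aubrun et al. 2021, Leclère 2026). The standard remedy is the hierarchy of Bertsimas et al. (2011), in which the rule is a polynomial and its feasibility is certified by sums of squares. We ask how large the degree must be, as a function of the accuracy and the dimension, when nothing is assumed about the shapes of the sets.

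Several convergent hierarchies for (BO) are known. Kellner and Theobald (2016) study sums of squares certificates for polytope containment, written as a bilinear problem. Tawarmalani (2024) constructs rational hierarchies that terminate at a level governed by the number of constraints. Zeiss et al. (2026) obtain rates for an extendibility hierarchy over convex bodies from a de Finetti theorem.

Sharp rates for sums of squares of degree $d$ have mostly been obtained on highly symmetric sets, using explicit orthogonal polynomials. Fang and Fawzi (2021) prove the rate $O(n^2/d^2)$ on the sphere. Laurent and Slot (2023) and Slot (2022) prove $O(1/d^2)$ on the cube, the ball and the simplex, allowing products of constraints. Without such products, Baldi and Slot (2024) prove $O(1/d)$ on the cube. Bounds for general semialgebraic sets are slower and depend on the conditioning of the description (Baldi and Mourrain 2023).

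We show that for (BO) the rate of the sphere holds on every compact convex set, up to logarithms. Errors are measured relative to the range

$$\Delta=\max_{x\in\mathcal X,\,y\in\mathcal Y}x^\top Qy-\mathrm{opt}.$$

Our contributions are the following.

1. Let $n=\operatorname{rank}Q\ge1$ and $\varepsilon\in(0,1]$. Degree $O(n\varepsilon^{-1/2}\log^4(2n/\varepsilon))$ gives a gap of at most $\varepsilon\Delta$ (Theorem 1). The certificates never multiply two constraints of $\mathcal X$, and they are affine in $y$. To our knowledge, this bound is new even for polytopes, and even if no certificate is required.

2. For $n\ge5$ and $\varepsilon\le1/1600$, some polytopes require degree $\Omega(n\varepsilon^{-1/2})$ (Proposition 3). Both exponents in Theorem 1 are therefore optimal. This part is a standard quadrature argument.

3. Suppose that $\mathcal X\subseteq\mathbb R^n$ is full-dimensional and symmetric about the origin. Polynomial rules of the degree in item 1 then achieve on $\mathcal X$ whatever arbitrary rules achieve on $(1+\varepsilon)\mathcal X$, in any two-stage problem that is jointly convex in the uncertainty and the recourse (Corollary 1). For asymmetric sets, the degree bound grows roughly with the square root of the asymmetry.

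The proof splits a solution of the relaxation into pieces by reweighting it with squares, a device used by Barak et al. (2017). Our weights simulate a noisy observation of $x$. We encode $x$ in the phase $e^{\mathrm it^\top x}$ of a Gaussian wave and take a Fourier transform in $t$, as in the gradient algorithm of Jordan (2005). Plancherel's identity then controls the total weight, with no symmetry assumption on $\mathcal X$. The Gaussian is chosen by a theorem of Figiel, Tomczak-Jaegermann and Pisier, which Banaszczyk (1996) used for a similar balance between a function and its Fourier transform. The main new step is to adapt the wave to the current solution and damp it with affine functions that are nonnegative on $\mathcal X$. The damping produces the factor $\varepsilon^{-1/2}$ in place of $\varepsilon^{-1}$.

In §2 we define the hierarchy and state the main theorem. In §3 we construct the splitting. In §4 we derive the upper bound, the lower bound and the extension to general two-stage problems.

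**Notations and definitions.** The Euclidean norm is $|\cdot|$, and $\xi$ is a standard Gaussian vector with density $\varphi$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $\mathcal A$ for the cone of affine functions of $x$ that are nonnegative on $\mathcal X$, and $\mathcal G$ for the corresponding cone for $\mathcal Y$. Polynomials may have complex coefficients, but their variables are real. Thus $|f|^2$ is always a sum of squares (SOS) of real polynomials.

## 2. Bilinear problems and polynomial decision rules

We define the rules in §2.1, interpret them as an RLT in §2.2, and state the degree bound in §2.3.

### 2.1. Polynomial decision rules

Let $\mathcal Y=\{y\ge0\mid Ay\ge b\}$. By Zhen et al. (2022, Proposition 1), opt is the largest $\tau$ for which some decision rule $z(\cdot)$ satisfies

$$z(x)\ge0,\qquad Q^\top x-A^\top z(x)\ge0,\qquad b^\top z(x)-\tau\ge0\qquad\forall x\in\mathcal X. \tag{RO}$$

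For an integer $d\ge0$, let

$$\mathcal M_d=\Big\{\sum_i\ell_iq_i^2\ \Big|\ \ell_i\in\mathcal A,\ q_i\in\mathbb R[x],\ \deg q_i\le d\Big\}.$$

Problem $(\mathrm{RO}_d)$ requires every component of the three left-hand sides in (RO) to belong to $\mathcal M_d$. Its rules are polynomials of degree at most $2d+1$, and $d=0$ gives linear decision rules.

If $\mathcal X=\{x\mid a_j(x)\ge0\ \forall j\}$ is a polytope, Farkas' lemma shows that $\mathcal M_d$ consists of the polynomials $\sigma_0+\sum_j\sigma_ja_j$ with SOS multipliers of degree at most $2d$. In that case $(\mathrm{RO}_d)$ is a semidefinite program.

### 2.2. Relationship with reformulation-linearization techniques

From now on $\mathcal Y$ may be any nonempty compact convex set. Let $\mathcal C_d$ be the convex cone generated by the products $\sigma(x)g(y)$ with $\sigma\in\mathcal M_d$ and $g\in\mathcal G$, and let

$$\tau_d=\sup\{\tau\mid x^\top Qy-\tau\in\mathcal C_d\}.$$

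A *functional of order $d$* is a linear functional $L$ that is defined on the polynomials of degree at most $2d+1$ in $x$ and at most one in $y$, and is nonnegative on $\mathcal C_d$. Its values on monomials are the linearization variables of an RLT. This RLT multiplies one constraint of $\mathcal X$, one constraint of $\mathcal Y$ and one square.

**Proposition 1.** *We have*

$$\tau_d=\inf\{L(x^\top Qy)\mid L\text{ has order }d,\ L(1)=1\}. \tag{CR$_d$}$$

*If $\mathcal Y=\{y\ge0\mid Ay\ge b\}$, then $\tau_d$ is also the value of $(\mathrm{RO}_d)$.*

*Proof.* We first show that $1$ is an interior point of $\mathcal C_d$. The identity

$$2s(s^2-t^2)=(s-t)(s+t)^2+(s+t)(s-t)^2 \tag{1}$$

gives $c^2-x_i^2\in\mathcal M_1$ for large $c$. By induction, $c-x^{2\alpha}\in\mathcal M_d$ for large $c$ and every monomial $x^\alpha$ of degree at most $d$. It follows that $c-q^2\in\mathcal M_d$ for large $c$ whenever $\deg q\le d$. Since $\ell\in\mathcal A$ and $g\in\mathcal G$ are bounded on their sets, $c\pm\ell q^2g\in\mathcal C_d$ for large $c$. The products $\ell q^2g$ span the space, so $1$ is interior.

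The inequality "$\le$" in $(\mathrm{CR}_d)$ is immediate. If $x^\top Qy-\tau\notin\mathcal C_d$, separation gives a nonzero $L$ of order $d$ with $L(x^\top Qy)\le\tau L(1)$. Here $L(1)>0$ because $1$ is interior. This proves "$\ge$".

For polyhedral $\mathcal Y$, Farkas' lemma shows that the elements of $\mathcal C_d$ are the polynomials $s_0(x)+s(x)^\top y+z(x)^\top(Ay-b)$ with all coefficient polynomials in $\mathcal M_d$. Equating this to $x^\top Qy-\tau$ gives $s=Q^\top x-A^\top z$ and $s_0=b^\top z-\tau$. □

We call $m(L)=L(1)$ the *mass* of $L$. A functional of mass zero vanishes, since $1$ is interior. If the mass is positive, then $\bar x(L)=L(x)/L(1)$ lies in $\mathcal X$ and $\bar y(L)=L(y)/L(1)$ lies in $\mathcal Y$. More generally,

$$L(xg)/L(g)\in\mathcal X\qquad\text{if }g\in\mathcal G\text{ and }L(g)>0, \tag{2}$$

because this point satisfies every inequality in $\mathcal A$. For $d=0$ and $g=y_j$, these points are the binding scenarios of Zhen et al. (2022, §4.1).

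### 2.3. The degree bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal X$ and $\mathcal Y$ be nonempty, compact and convex, and let $\varepsilon\in(0,1]$. Let $n\ge1$ be at least the dimension of the set $Q^\top\mathcal X$. If*

$$d\ \ge\ C\,\frac{n}{\sqrt\varepsilon}\,\log^4\frac{2n}{\varepsilon},$$

*then $\mathrm{opt}-\varepsilon\Delta\le\tau_d\le\mathrm{opt}$.*

The dimension of $Q^\top\mathcal X$ is at most $\operatorname{rank}Q$ and at most $\dim\mathcal X$.

**Remark 1.** For non-polyhedral $\mathcal X$ we do not claim that $\mathcal M_d$ is semidefinite representable. However, any larger cone of polynomials nonnegative on $\mathcal X$ inherits the bound. Suppose, for example, that $\mathcal X$ is given by concave quadratic inequalities with a Slater point. By Lagrange duality, every $\ell\in\mathcal A$ is a nonnegative combination of these constraints plus a quadratic SOS. Theorem 1 then applies to the usual SOS certificates of degree $2d+2$.

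## 3. A splitting scheme

Throughout this section, $\mathcal X\subseteq\mathbb R^n$ has nonempty interior. The function $F(x,y)$ is affine in each argument, and

$$0<\varepsilon\le F(x,y)\le1\qquad\text{on }\mathcal X\times\mathcal Y. \tag{3}$$

Put $\Lambda=\log(2n/\varepsilon)$ and define the potential

$$\Phi(L)=m(L)\,F\big(\bar x(L),\bar y(L)\big)^{1/4},\qquad\Phi(0)=0.$$

It is positively homogeneous, and $\varepsilon^{1/4}m(L)\le\Phi(L)\le m(L)$. The purpose of this section is to prove the following.

**Proposition 2.** *Assume (3). There is an integer $D=O(n\varepsilon^{-1/2}\Lambda^3)$, depending only on $n$ and $\varepsilon$, with the following property. For every $d\ge0$ and every $L$ of order $d+D$ and mass one, there are functionals $L_*$ and $L_u$, $u\in\mathbb R^n$, of order $d$ such that:*

*(a) $\big|L(F)-L_*(F)-\int L_u(F)\,du\big|\le\varepsilon^2/4$;*

*(b) $\Phi(L_*)\le\Phi(L)/4$;*

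*(c) either $\int L_u(F)\,du\ge0$ or $\int\Phi(L_u)\,du\le\Phi(L)/4$.*

We fix such an $L$ and translate $\mathcal X$ so that $\bar x(L)=0$.

### 3.1. Certified inequalities

Write $f\preceq f'$ if $f'-f\in\mathcal M_e$, and call $e$ the *index* of the relation. We check in §3.4 that all indices used are at most $D$. Relations of bounded index can be added and integrated, since a finite-dimensional convex cone contains the integrals of its elements. We also use two rules.

**(R1)** A relation may be multiplied by an SOS of degree $2e'$. This raises the index by $e'$. In particular, $|f|^2\preceq c^2$ and $|f'|^2\preceq c'^2$ imply $|ff'|^2\preceq c^2c'^2$.

**(R2)** Suppose that $a\preceq f\preceq b$ for constants $a<b$, and that the univariate polynomial $q$ is nonnegative on $[a,b]$. Then $q(f)\succeq0$, and the index rises by at most $\deg q\cdot\deg f$.

Rule (R2) follows from the Markov–Lukács representation $q(s)=(s-a)\sigma_1(s)+(b-s)\sigma_2(s)$, with SOS $\sigma_i$ of degree at most $\deg q$ (Szegő 1975, §1.21).

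A *pseudo-expectation* is a linear functional $E$ on the polynomials in $x$ of degree at most $2D+1$ that is nonnegative on $\mathcal M_D$ and has $E[1]=1$. It satisfies the Cauchy–Schwarz inequality for polynomials of degree at most $D$. For $g\in\mathcal G$, the map $f\mapsto L(fg)$ is $L(g)$ times a pseudo-expectation. Writing $g=\frac12(1+g)-\frac12(1-g)$ gives a third rule.

**(R3)** If $|E[f]|\le c$ for all pseudo-expectations, and $g$ is affine with $|g|\le1$ on $\mathcal Y$, then $|L(fg)|\le c$.

The next lemma approximates a norm by a high moment, in the manner of Barvinok (2003).

**Lemma 1.** *Let $W$ be a vector of $n$ real polynomials. Suppose that $(a^\top W)^2\preceq c^2$ with index $e$ for all unit vectors $a$, and that $D\ge e+2n\deg W$. Then $E|W|^2\le9c^2$ for every pseudo-expectation.*

*Proof.* Let $k\in[n,2n)$ be a power of two. By (R1), $E[(a^\top W)^{2k}]\le c^{2k}$. The average of $(a^\top W)^{2k}$ over the unit sphere is $\gamma|W|^{2k}$, where

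$$\gamma=\prod_{j=0}^{k-1}\frac{2j+1}{n+2j}\ge\frac{k!}{(3k)^k}\ge9^{-k}.$$

Repeated use of Cauchy–Schwarz gives $E|W|^2\le(E|W|^{2k})^{1/k}\le9c^2$. □

### 3.2. A norm adapted to the relaxed solution

For $t\in\mathbb R^n$, define

$$N(t)=\min\Big\{\ell(0)+\varepsilon\max_{\mathcal X}\ell\ \Big|\ \ell\text{ affine},\ \ell(x)\ge|t^\top x|\ \ \forall x\in\mathcal X\Big\}.$$

This is a norm, and the minimum is attained, because $0\in\mathcal X$ and $\mathcal X$ has interior. Let $N^*$ be the dual norm.

Write $F(x,y)=F(0,y)+f(y)^\top x$. For $y\in\mathcal Y$, the function $\ell=F(\cdot,y)+F(0,y)$ dominates $|f(y)^\top x|$ on $\mathcal X$. Hence, by (3),

$$N(f(y))\le2F(0,y)+2\varepsilon\le4F(0,y). \tag{4}$$

We use the following theorem of Figiel and Tomczak-Jaegermann (1979) and Pisier; see Pisier (1989, Chapters 2 and 3). For every norm $N$ on $\mathbb R^n$ there is an invertible matrix $T$ with

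$$\big(\mathbb E\,N(T\xi)^2\big)^{1/2}\big(\mathbb E\,N^*(T^{-\top}\xi)^2\big)^{1/2}=O(n\log(2n)).$$

Set

$$R=3/\varepsilon,\qquad\lambda=2\sqrt{\log R}\ge2,\qquad\mu=2^{-17}/\lambda.$$

After a linear change of the coordinates $x$, with the dual change of $t$, we may assume that

$$\big(\mathbb E\,N^*(\xi)^2\big)^{1/2}=\mu,\qquad M:=\big(\mathbb E\,N(\xi)^2\big)^{1/2}=O(\lambda n\log(2n)).$$

If $N^*(a)\le1$, then $|a|^2=\mathbb E(a^\top\xi)^2\le M^2$. This observation and its dual give

$$N(t)\le M|t|,\qquad N^*(u)\le\mu|u|,\qquad|t|\le\mu N(t).$$

Also $|t^\top x|\le N(t)/\varepsilon$ on $\mathcal X$. Together with (4), we obtain

$$|x|\le M/\varepsilon\ \text{ on }\mathcal X,\qquad|f(y)|\le1\ \text{ on }\mathcal Y. \tag{5}$$

Let $B=2^{21}M$ and $\mathcal T=\{t\mid N(t)\le2B\}$. We need majorants of $|t^\top x|$ that vary slowly with $t$.

**Lemma 2.** *There are affine functions $h_t(x)$, smooth in $t$, such that $h_t(x)\ge|t^\top x|/B$ on $\mathcal X$ and $\mathbb E\,h_\xi(0)\le2^{-20}$. For $t\in\mathcal T$ and $x\in\mathcal X$, they satisfy*

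$$h_t(x)\le R,\qquad|\nabla_th_t(x)|\le\lambda\,(1+h_t(x)).$$

*Proof.* Let $\ell_t$ be a minimizer in the definition of $N(t)$, chosen measurably in $t$. Put $h_t=\mathbb E\,\ell_{t+\xi}/B$. Jensen's inequality gives $h_t(x)\ge|t^\top x|/B$. Since $\ell_t(0)\le N(t)$, we have $\mathbb E\,h_\xi(0)\le2M/B=2^{-20}$.

Fix $t\in\mathcal T$ and $x\in\mathcal X$, and let $H=\ell_{t+\xi}(x)/B\ge0$. Then

$$h_t(x)=\mathbb EH\le(\mathbb EH^2)^{1/2}\le\frac{2B+M}{B\varepsilon}\le R.$$

Differentiating the Gaussian density gives $\nabla_th_t(x)=\mathbb E[\xi H]$. For a unit vector $a$ we have $\mathbb E(|a^\top\xi|-\lambda)_+^2\le e^{-\lambda^2/2}=R^{-2}$. Therefore

$$|a^\top\nabla_th_t(x)|\le\lambda\,\mathbb EH+\mathbb E\big[(|a^\top\xi|-\lambda)_+H\big]\le\lambda h_t(x)+1.\qquad\square$$

### 3.3. A sum of squares kernel

Fix $\delta=c_0(\varepsilon/n)^4$. The absolute constant $c_0>0$ is chosen so small that

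$$\delta\le2^{-12},\quad\delta(1+R)^{3/2}\le\tfrac14,\quad2\sqrt n\,\lambda R\delta\le\frac{2^{-10}\varepsilon}{n},\quad\delta\Big(1+\frac{nM}{\varepsilon}\Big)\le\frac{\varepsilon^2}4. \tag{6}$$

Let $\zeta=1-\mathrm iB$. Lemma 4 in Appendix A gives a complex polynomial $p$ and a real polynomial $\kappa$ such that, on $[0,R]$,

$$\begin{aligned}&|p|\le1,&&|p(s)-e^{-\zeta s}|\le\delta,&&|p'+\zeta p|\le\delta,\\&|\kappa|\le1,&&|\kappa(s)-e^{-s}|\le\delta,&&|\kappa'+\kappa|\le\delta.\end{aligned} \tag{7}$$

Their degrees are $\deg p=O(n\varepsilon^{-1/2}\Lambda^2)$ and $\deg\kappa=O(\varepsilon^{-1/2}\Lambda)$.

For $t\in\mathcal T$, abbreviate $h=h_t(x)$ and put

$$h^\pm=\tfrac12\big(h\pm t^\top x/B\big),\qquad J=p(h^+)\,\overline{p(h^-)}.$$

Then $0\preceq h^\pm\preceq h\preceq R$, and $|J|^2\preceq1$ by (R1) and (R2). The polynomial $J$ approximates the damped wave $e^{-h+\mathrm it^\top x}$.

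Let $\omega(t)=\min\{1,(2-N(t)/B)_+\}$. This cutoff vanishes outside $\mathcal T$, and $|\nabla\omega|\le M/B\le1$ almost everywhere. Define

$$\psi(t)=\sqrt{\tfrac{63}{64}\varphi(t)},\qquad\Psi(t,x)=\psi(t)\,\omega(t)\,\kappa(h)\,J.$$

The function $\Psi$ is a polynomial in $x$ whose coefficients are compactly supported Lipschitz functions of $t$. We take the unitary Fourier transform coefficient by coefficient and set

$$\widehat\Psi(u,x)=(2\pi)^{-n/2}\!\int e^{-\mathrm iu^\top t}\,\Psi(t,x)\,dt,\qquad K(u,x)=\int|\widehat\Psi(v,x)|^2\varphi(u-v)\,dv.$$

For every $u$, the polynomial $K(u,\cdot)$ is an SOS of degree $O(n\varepsilon^{-1/2}\Lambda^2)$. Its total weight and its bias are

$$S(x)=\int K(u,x)\,du,\qquad\beta(x)=\int(u-x)K(u,x)\,du.$$

The first moments converge because the coefficients of $\Psi$ have square-integrable gradients.

**Lemma 3.** *The kernel has the following properties.*

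*(i) $0\preceq S\preceq63/64$ and $L(S)\ge31/32$.*

*(ii) $|E[\beta_i]|\le2^{-10}\varepsilon/n$ for every $i$ and every pseudo-expectation $E$.*

*(iii) $\int N^*\big(E[(u-x)K(u,x)]\big)\,du\le2^{-13}$ for every pseudo-expectation $E$.*

*Proof.* *Step 1: the total weight.* By Plancherel's identity, $S=\int\psi^2\omega^2\kappa(h)^2|J|^2dt$. Hence $0\preceq S\preceq63/64$.

Fix $t\in\mathcal T$. By (7), both $1-|p(s)|^2$ and $1-\kappa(s)^2$ are at most $2s+2\delta$ on $[0,R]$. Since $h^\pm\preceq h$,

$$1-|J|^2=\big(1-|p(h^+)|^2\big)+|p(h^+)|^2\big(1-|p(h^-)|^2\big)\preceq\big(1+|p(h^+)|^2\big)(2h+2\delta).$$

We also have $s\kappa(s)^2\le1$ on $[0,R]$, so $\kappa(h)^2h^2\preceq h$. For $\sigma\in\{1,|p(h^+)|^2\}$, Cauchy–Schwarz gives

$$L\big(\sigma\kappa(h)^2h\big)\le L\big(\sigma^2\kappa(h)^2\big)^{1/2}L\big(\kappa(h)^2h^2\big)^{1/2}\le L(h)^{1/2}.$$

Here $L(h)=h_t(0)$ because $\bar x(L)=0$. Writing $1-\kappa^2|J|^2=(1-\kappa^2)+\kappa^2(1-|J|^2)$, we find

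$$1-L\big(\kappa(h)^2|J|^2\big)\le2h_t(0)+4h_t(0)^{1/2}+6\delta.$$

The probability that $\omega(\xi)<1$ is at most $M^2/B^2=2^{-42}$. Lemma 2 now gives

$$L(S)\ge\tfrac{63}{64}\big(1-2^{-42}-2^{-19}-2^{-8}-6\delta\big)\ge\tfrac{31}{32}.$$

*Step 2: a differential equation.* Let $V=\nabla_th$ and $\eta=p'+\zeta p$. We have $\nabla_th^\pm=\frac12(V\pm x/B)$, and hence $-\zeta\nabla_th^+-\bar\zeta\nabla_th^-=-V+\mathrm ix$. Since $\nabla\psi=-t\psi/2$, it follows that for almost all $t$,

$$\nabla_t\Psi=\big(\mathrm ix-\tfrac t2\big)\Psi+Z+Z', \tag{8}$$

where

$$\begin{aligned}Z&=\psi J\,\big(\kappa(h)\nabla\omega+\omega W\big),\qquad W=(\kappa'-\kappa)(h)\,V,\\ Z'&=\psi\,\omega\,\kappa(h)\Big(\eta(h^+)\overline{p(h^-)}\,\nabla_th^++p(h^+)\overline{\eta(h^-)}\,\nabla_th^-\Big).\end{aligned}$$

The vector $\overline\Psi Z$ is real. This is why the damping causes no bias.

*Step 3: the size of $Z$ and $Z'$.* Fix $E$ and write $\|U\|^2=\int E|U(t,x)|^2dt$. This seminorm is preserved by the Fourier transform, and $\|\Psi\|\le1$.

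Let $t\in\mathcal T$. By Lemma 2 and (5), every component of $\nabla_th^\pm$ is an affine function bounded in absolute value by $\lambda R$ on $\mathcal X$. Rules (R1) and (R2), with (6) and (7), give

$$\|Z'\|\le2\sqrt n\,\lambda R\delta\le2^{-10}\varepsilon/n. \tag{9}$$

For a unit vector $a$, put $w=a^\top V/\lambda$. Lemma 2 says that $1+h\pm w\in\mathcal A$. Identity (1) then gives $(1+h)\big((1+h)^2-w^2\big)\succeq0$. Adding $hw^2\succeq0$ yields $w^2\preceq(1+h)^3$. On $[0,R]$ we have

$$(1+s)^{3/2}|\kappa'(s)-\kappa(s)|\le(1+s)^{3/2}(2e^{-s}+3\delta)\le3.$$

Thus $(a^\top W)^2\preceq9\lambda^2$, and Lemma 1 gives $E|W|^2\le81\lambda^2$. Since $|Z|^2\preceq\psi^2(2+2|W|^2)$,

$$\|Z\|\le13\lambda. \tag{10}$$

*Step 4: bias and noise.* The Fourier transform of (8) is

$$(u-x)\widehat\Psi=-\tfrac12\nabla_u\widehat\Psi-\mathrm i\big(\widehat Z+\widehat{Z'}\big).$$

Multiply by the conjugate of $\widehat\Psi$ and take real parts. This gives

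$$(u-x)|\widehat\Psi|^2=-\tfrac14\nabla_u|\widehat\Psi|^2+\rho,\qquad\rho=\operatorname{Im}\Big(\overline{\widehat\Psi}\,\big(\widehat Z+\widehat{Z'}\big)\Big).$$

Now convolve with $\varphi$ and use $\nabla\varphi(u)=-u\varphi(u)$. We obtain a perturbed form of Tweedie's formula (Efron 2011):

$$(u-x)K(u,x)=\int\Big(\tfrac54(u-v)\,|\widehat\Psi(v,x)|^2+\rho(v,x)\Big)\varphi(u-v)\,dv. \tag{11}$$

Integrate (11) over $u$. By Plancherel's identity and the fact that $\overline\Psi Z$ is real,

$$\beta=\int\rho\,dv=\operatorname{Im}\int\overline\Psi Z'\,dt.$$

Cauchy–Schwarz and (9) prove (ii).

Finally, apply $E$ to (11), take the norm $N^*$, and integrate over $u$. The function $v\mapsto E|\widehat\Psi(v,x)|^2$ is nonnegative and has integral at most one. The result is therefore at most

$$\tfrac54\,\mathbb E\,N^*(\xi)+\mu\int|E\rho(v,x)|\,dv\le\tfrac54\mu+\mu\|\Psi\|\big(\|Z\|+\|Z'\|\big)\le15\lambda\mu\le2^{-13}.$$

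This proves (iii). □

### 3.4. Proof of Proposition 2

Truncate the Taylor series of $\sqrt{1-s}$ to obtain a real polynomial $q$ of degree $O(\Lambda)$ with $|q(s)^2+s-1|\le\delta$ on $[0,63/64]$. Define

$$L_u(\cdot)=L\big(K(u,x)\,\cdot\big),\qquad L_*(\cdot)=L\big(q(S)^2\,\cdot\big),\qquad r=q(S)^2+S-1.$$

Lemma 3(i) and (R2) give $r^2\preceq\delta^2$.

*Degrees.* The polynomials $q(S)$ and $r$ have degree $O(n\varepsilon^{-1/2}\Lambda^3)$. Every certified inequality in §3.3 and in this proof takes a bounded number of applications of (R1) and (R2) to polynomials of at most this order of degree. Lemma 1 is applied only to $W$. This vector involves $\kappa$ but not $p$, so $2n\deg W=O(n\varepsilon^{-1/2}\Lambda)$. We may therefore choose $D=O(n\varepsilon^{-1/2}\Lambda^3)$ above all these degrees and indices. Since the weights are SOS, $L_u$ and $L_*$ have order $d$.

*Part (a).* The quantity to be bounded is $|L(rF)|$. By Cauchy–Schwarz and (5), every pseudo-expectation satisfies $|E[r]|\le\delta$ and $|E[rx_i]|\le\delta M/\varepsilon$. Apply (R3) to each term of $F=F(0,y)+\sum_ix_if_i(y)$. This gives $|L(rF)|\le\delta(1+nM/\varepsilon)\le\varepsilon^2/4$.

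*Part (b).* Put $P=L(F(0,y))=\Phi(L)^4\ge\varepsilon$. Let $m_*,\bar x_*,\bar y_*$ be the mass and the means of $L_*$. We may assume that $m_*>0$. By Lemma 3(i), $m_*\le1/32+\delta$.

We have $q(S)^2=1-S+r$, and $S$ is an SOS. Hence

$$L_*\big(F(x,\bar y_*)\big)\le F(0,\bar y_*)+\delta,\qquad L_*\big(F(0,y)\big)\le P+\delta.$$

Multiplying the first inequality by $m_*$ and using the second gives

$$m_*^2F(\bar x_*,\bar y_*)\le P+2\delta\le2P.$$

Thus $\Phi(L_*)^4\le2m_*^2P\le P/256$.

*Part (c).* Let $m_u,\bar x_u,\bar y_u$ be the mass and the means of $L_u$. We omit the points $u$ with $m_u=0$, since $L_u$ vanishes there. Put

$$g(y)=F(0,y)+P,\qquad g_u=g(\bar y_u),\qquad x_u=L_u(xg)/L_u(g).$$

By (2), $x_u\in\mathcal X$. Apply Lemma 3(iii) to $E[\cdot]=L(g\,\cdot)/(2P)$ to get

$$\int m_ug_u\,N^*(u-x_u)\,du\le2^{-12}P. \tag{12}$$

Since $F(u,y)=F(x,y)+f(y)^\top(u-x)$, Lemma 3(ii), (5) and (R3) give

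$$\int m_uF(u,\bar y_u)\,du=\int L_u(F)\,du+L(\beta^\top f)\le\int L_u(F)\,du+2^{-10}\varepsilon. \tag{13}$$

By (4), $F(x_u,\bar y_u)\le F(u,\bar y_u)+4g_uN^*(u-x_u)$. Suppose that $\int L_u(F)\,du<0$. Then (12) and (13) imply

$$\int m_uF(x_u,\bar y_u)\,du\le2^{-9}P. \tag{14}$$

It remains to replace $x_u$ by $\bar x_u$. The product $F(x,\bar y_u)F(0,y)$ belongs to $\mathcal C_0$, so

$$m_ug_uF(x_u,\bar y_u)=L_u\big(F(x,\bar y_u)\,g(y)\big)\ge P\,m_uF(\bar x_u,\bar y_u).$$

Moreover, $\int m_ug_u\,du=L(Sg)\le2P$. Cauchy–Schwarz and (14) give

$$\int m_uF(\bar x_u,\bar y_u)^{1/2}du\le P^{-1/2}(2P)^{1/2}(2^{-9}P)^{1/2}=\frac{P^{1/2}}{16}.$$

Since $\int m_u\,du\le1$, one more application of Cauchy–Schwarz yields $\int\Phi(L_u)\,du\le P^{1/4}/4$. □

## 4. The convergence rate and its consequences

### 4.1. Proof of Theorem 1

We first work under the assumptions of §3. We show by induction that

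$$L(F)\ge-\alpha_j\Phi(L)\quad\text{for every }L\text{ of order }jD, \tag{15}$$

where $\alpha_0=n\varepsilon^{-1/4}$ and $\alpha_{j+1}=\alpha_j/2+\varepsilon^{7/4}/4$.

For $j=0$, place the origin in $\mathcal X$ and use an Auerbach basis of the norm with unit ball $\mathcal X-\mathcal X$. Then $|x_i|\le1$ on $\mathcal X$. The basis vectors lie in $\mathcal X-\mathcal X$, so $|f_i(y)|\le1$ on $\mathcal Y$ by (3). Consequently

$$1+x_if_i=\tfrac12(1+x_i)(1+f_i)+\tfrac12(1-x_i)(1-f_i)\in\mathcal C_0.$$

It follows that $L(F)\ge-n\,m(L)\ge-\alpha_0\Phi(L)$.

For the induction step, normalize $L$ to mass one and apply Proposition 2. The induction hypothesis and (b) give $L_*(F)\ge-\alpha_j\Phi(L)/4$. In either case of (c), we also have $\int L_u(F)\,du\ge-\alpha_j\Phi(L)/4$. Part (a) and $\Phi(L)\ge\varepsilon^{1/4}$ now give (15) for $j+1$.

For $j=\lceil\log_2(2n/\varepsilon^2)\rceil$ we have $\alpha_j\le\varepsilon$. Thus

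$$L(F)\ge-\varepsilon\quad\text{for every }L\text{ of mass one and order at least }jD=O(n\varepsilon^{-1/2}\Lambda^4). \tag{16}$$

Now consider (BO). If $Q^\top\mathcal X$ is a single point, then $\tau_0=\mathrm{opt}$. Otherwise we may take $n$ equal to its dimension. Choose an affine map $\pi$ into $\mathbb R^n$ such that $\pi(\mathcal X)$ has interior and $Q^\top x$ is an affine function of $\pi(x)$ on $\mathcal X$.

An affine function that vanishes on $\mathcal X$ lies in $\mathcal A\cap(-\mathcal A)$. Every functional therefore annihilates its products with affine functions of $y$. Composing with $\pi$ turns a functional for $\mathcal X$ into one for $\pi(\mathcal X)$, with the same order, mass and objective value.

Let $\varepsilon'=\varepsilon/3$, and apply (16), with $\varepsilon'$ in place of $\varepsilon$, to

$$F=\varepsilon'+(1-\varepsilon')\,\frac{x^\top Qy-\mathrm{opt}}{\Delta}.$$

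If $\Delta=0$, use an arbitrarily small positive number in its place. We obtain

$$L(x^\top Qy)\ge\mathrm{opt}-\frac{2\varepsilon'}{1-\varepsilon'}\Delta\ge\mathrm{opt}-\varepsilon\Delta.$$

Proposition 1 gives the lower bound on $\tau_d$. The upper bound holds because the elements of $\mathcal C_d$ are nonnegative on $\mathcal X\times\mathcal Y$. □

### 4.2. A matching lower bound

The following bound applies to all polynomial rules, certified or not. It uses extreme zeros of orthogonal polynomials in the same way as de Klerk and Laurent (2022).

**Proposition 3.** *Let $n\ge5$, $d\ge0$ and $Q=-I$. There are polytopes $\mathcal X,\mathcal Y\subseteq\mathbb R^n$ with the following property. Suppose that $x^\top Qy-\tau=\sum_k\sigma_k(x)g_k(y)$, where $g_k\in\mathcal G$ and the $\sigma_k$ are polynomials of degree at most $2d+1$ that are nonnegative on $\mathcal X$. Then*

$$\mathrm{opt}-\tau\ \ge\ \frac{n^2}{400\,(n+d)^2}\,\Delta.$$

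*Proof.* Let $x$ be uniform on the unit sphere and let $a$ be a unit vector. The density of $s=a^\top x$ is proportional to $(1-s^2)^{\nu-1/2}$, where $\nu=(n-2)/2$. Let $\vartheta$ be the largest node of the Gauss quadrature with $d+2$ nodes for this density.

The number $\vartheta$ is the largest eigenvalue of a symmetric tridiagonal matrix with zero diagonal. By the Gegenbauer recurrence (Szegő 1975, §4.7), its off-diagonal entries $c_j$ satisfy

$$4c_j^2=1-\frac{\nu(\nu-1)}{(j+\nu)(j+\nu-1)},\qquad j=1,\dots,d+1.$$

Hence $\vartheta^2\le1-\theta$, where

$$\theta=\frac{\nu(\nu-1)}{(d+1+\nu)^2}\ge\frac{3n^2}{100(n+d)^2}.$$

Let $\sigma$ be nonnegative on the sphere, with degree at most $2d+1$. Its conditional mean given $s$ is a polynomial of degree at most $2d+1$ that is nonnegative on $[-1,1]$. The quadrature has positive weights and is exact up to degree $2d+3$. It therefore gives $\mathbb E[\sigma\,a^\top x]\le\vartheta\,\mathbb E\sigma$. Since $a$ was arbitrary, $|\mathbb E[\sigma x]|\le\vartheta\,\mathbb E\sigma$.

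Choose polytopes $\mathcal X$ and $\mathcal Y$ that contain the unit ball and lie in the ball of radius $(1+\theta/4)^{1/2}$. Then $\mathbb E[\sigma_k(x)g_k(x/\vartheta)]\ge0$ for every $k$. Substituting $y=x/\vartheta$ in the assumed identity and averaging gives $\tau\le-1/\vartheta\le-1-\theta/2$. On the other hand, $\mathrm{opt}\ge-1-\theta/4$ and $\Delta\le5/2$. Thus $\mathrm{opt}-\tau\ge\theta\Delta/10$. □

Translating $\mathcal Y$ and appending a constant coordinate puts this instance in the form of §2.1. Every feasible polynomial rule of degree at most $2d+1$ then yields an identity of the stated kind. For $\varepsilon\le1/1600$, a guarantee of $\varepsilon\Delta$ on all instances of rank $n\ge5$ therefore requires $d\ge n/(40\sqrt\varepsilon)$.

### 4.3. Extension to two-stage problems without complete recourse

Polytopes with exact polynomial barycentric coordinates are classified by Winter and Baumbach (2026). Theorem 1 shows that every convex body has such coordinates of low degree once the reference points may lie slightly outside it.

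**Corollary 1.** *Let $\mathcal X\subseteq\mathbb R^n$ be compact and convex, with $0$ in its interior and $-\mathcal X\subseteq a\mathcal X$ for some $a\ge1$. Let $\varepsilon\in(0,1]$. For some*

$$d=O\Big(n\sqrt{a/\varepsilon}\,\log^4(2na/\varepsilon)\Big)$$

*there are finitely many points $v_k\in(1+\varepsilon)\mathcal X$ and polynomials $\sigma_k\in\mathcal M_d$ with*

$$\sum_k\sigma_k(x)=1,\qquad\sum_k\sigma_k(x)\,v_k=x.$$

*Consequently, let $\mathcal Z$ be any convex set of pairs $(x,z)$ whose projection onto $x$ contains $(1+\varepsilon)\mathcal X$. Then some polynomial rule of degree at most $2d+1$ satisfies $(x,z(x))\in\mathcal Z$ for all $x\in\mathcal X$.*

*Proof.* Choose $v_1,\dots,v_m\in(1+\varepsilon)\mathcal X$ whose convex hull contains $(1+\varepsilon/2)\mathcal X$. Let $\mathcal Y=\{y\mid v_k^\top y\le1\ \forall k\}$. On $\mathcal X\times\mathcal Y$ we have $\varepsilon/3\le1-x^\top y\le1+a$.

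Theorem 1, with $Q=-I$ and accuracy $\varepsilon/(4+4a)$, gives $\tau_d>-1$. Hence $1-x^\top y\in\mathcal C_d$. With $v_0=0$, Farkas' lemma yields

$$1-x^\top y=\sum_{k=0}^m\sigma_k(x)\,(1-v_k^\top y),\qquad\sigma_k\in\mathcal M_d.$$

Comparing coefficients in $y$ proves both identities. For the last assertion, choose $z_k$ with $(v_k,z_k)\in\mathcal Z$ and set $z(x)=\sum_k\sigma_k(x)z_k$. □

One can take $a=1$ for sets symmetric about the origin, and $a=n$ for any body with its centroid at the origin. To apply the corollary, fix a here-and-now decision and let $\mathcal Z$ describe the recourse constraints together with a bound on the cost. If these constraints are linear in $(x,z)$, all slacks of the resulting rule lie in $\mathcal M_d$. The degree does not depend on the number of recourse variables or constraints.

## 5. Conclusion and future research

For disjoint bilinear problems of rank $n\ge5$ over compact convex sets, and small relative error $\varepsilon$, the worst-case degree of polynomial decision rules is $n/\sqrt\varepsilon$ up to logarithmic factors. Within those factors, no pair of sets is harder than a pair of nearly round polytopes, and requiring SOS certificates does not raise the worst-case degree.

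The theorem concerns degree. The resulting semidefinite programs still have size exponential in $n$, and we have not optimized the constants or the power of the logarithm. We leave open whether the logarithms can be removed, what the sharp gap is for degrees much smaller than $n$, and whether the factor $\sqrt a$ in Corollary 1 is necessary.

## Appendix A. Polynomial approximation of damped exponentials

For real exponents, the square-root degree below is well known (Sachdeva and Vishnoi 2014). We need a complex version that also controls the derivative.

**Lemma 4.** *Let $R\ge1$, $B\ge0$, $\zeta=1-\mathrm iB$ and $\delta\in(0,1/2]$. Put $\Gamma=\log(2|\zeta|^2R/\delta)$. There is a polynomial $p$ of degree $O(|\zeta|\sqrt{R\Gamma}+\Gamma)$, real if $B=0$, such that on $[0,R]$,*

$$|p|\le1,\qquad|p(s)-e^{-\zeta s}|\le\delta,\qquad|p'+\zeta p|\le\delta.$$

*Proof.* Let $\chi=\min\{1,\sqrt{\Gamma/(R|\zeta|^2)}\}$ and $s=\frac R2(1-\cos(\theta\pm\mathrm i\chi))$, with $\theta$ real. Then

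$$-\operatorname{Re}(\zeta s)\le\frac R2\Big(\sqrt{\cosh^2\chi+B^2\sinh^2\chi}-1\Big)\le\frac R4|\zeta|^2\sinh^2\chi\le\frac\Gamma2.$$

Shifting the contour shows that the $j$th Chebyshev coefficient of $e^{-\zeta s}$ on $[0,R]$ has modulus at most $2e^{\Gamma/2-j\chi}$. On this interval, the $j$th shifted Chebyshev polynomial is bounded by $1$ and its derivative by $2j^2$.

Let $p_0$ be the truncation of the series at degree $m$. It approximates both the function and its derivative with error $O(\chi^{-3}e^{\Gamma/2-m\chi/2})$. Put $\delta_0=\delta/(2|\zeta|)$. Since $\chi^{-1}\le e^{\Gamma/2}$ and $\delta_0\ge e^{-\Gamma}$, some $m=O(\Gamma/\chi)$ makes both errors at most $\delta_0$. Then $|p_0'+\zeta p_0|\le(1+|\zeta|)\delta_0\le\delta$, and $p=p_0/(1+\delta_0)$ has all three properties. □
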